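# Byzantine-Resilient Distributed State Estimation with Θ(b+√(bd)) Neighbors: Finite-time Guarantees and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents estimates a vector in $\mathbb R^d$. Each agent repeatedly takes $r$ noisy linear measurements, and up to $b$ of its neighbors are Byzantine. The finite-time guarantees of Su and Shahrampour require a neighborhood of at least $(b+1)d/r$ agents, and later methods for general observation matrices require $(d+1)b+1$ neighbors. We give a polynomial-time algorithm that forwards no messages and needs only $O(b+\sqrt{bd/r})$ neighbors when the graph is an expander and the observation matrices are Gaussian. This follows from a deterministic condition on directed graphs, under which the estimates converge almost surely and at the finite-time rate $t^{-1/2}$. We prove that the condition is optimal, up to a constant factor, for deterministic local algorithms that treat neighbors and coordinates symmetrically. An additional interval step covers every instance of the Su–Shahrampour theorems and removes the dependence of their bound on the number of reduced graphs.

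## I. Introduction

In sensor networks and related systems, a single agent usually sees a small part of the unknown state $\theta^*\in\mathbb R^d$. The agents must therefore cooperate, which exposes them to Byzantine neighbors [2] that send arbitrary and inconsistent messages.

Su and Shahrampour [1] proved finite-time guarantees for this problem by combining gradient steps with coordinate-wise trimmed means. Their assumptions require each coordinate to be observed almost directly by $b+1$ good agents in one neighborhood. With $r$ measurements per agent, that neighborhood has at least $(b+1)d/r$ members (Remark 1). They asked how far the conditions on the observation matrices can be weakened.

We study this question for local algorithms, which do not relay messages. We find that a neighborhood can be much smaller than $bd/r$. It can even hold far fewer than $d$ measurements in total.

### A. Our Contributions

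Let $\Delta$ be the smallest in-degree of a good agent.

- We prove almost sure convergence and a $t^{-1/2}$ error bound under a condition that does not depend on the choice of orthonormal coordinates (Theorems 1 and 2). Faults need only be bounded in each neighborhood. The noise needs only a finite variance and may be correlated across agents.
- For Gaussian observation matrices on an expander, the condition holds once $\Delta\gtrsim b+\sqrt{bd/r}$ and the whole network has $32d$ measurements (Corollary 1).
- With an interval step added, the algorithm also converges at rate $t^{-1/2}$ on every instance covered by [1]. A factor in [1, Theorem 3] that is exponential in the number of reduced graphs disappears (Theorem 3).
- We construct instances with $\Delta\asymp\sqrt{bd/r}$, as well connected and well conditioned as the Gaussian ones, on which every symmetric local algorithm fails (Theorem 4).

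We have not optimized the numerical constants.

### B. Related Literature

Mitra and Sundaram [3] design resilient observers when each mode of the system is detectable by enough individual agents. Chen, Kar and Moura [4] allow general observation matrices, but their adversary corrupts only measurements. Roy et al. [5] obtain finite-time rates under a nullspace condition, using a trusted server that knows the observation matrices.

For general matrices and Byzantine neighbors, the closest result is that of Zhu, Velasquez and Liu [6]. It solves noiseless linear equations without any conditioning assumption, but every agent needs at least $(d+1)b+1$ neighbors. The method of Gupta, Doan and Vaidya [7] runs on complete graphs. Its tolerated fault fraction vanishes with the ratio of global curvature to individual smoothness, which is at most $r/d$ here.

Robust gossip [8], [9] has a dimension-free breakdown point for averaging. Its error is controlled by the Euclidean lengths of the good inputs, as in our Lemma 1(a). Using that type of bound for the gradients in our analysis would again require $\Delta\gtrsim bd/r$. We know of no earlier local algorithm whose degree requirement, for generic scalar measurements, is proved to be sublinear in $d$.

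Several of our tools are borrowed. Spectral filtering comes from robust statistics [10], and we use the semidefinite program of Cheng, Diakonikolas and Ge [11]. Related filters have been used for gradients at a server [12] and for centralized regression [13]. The trimmed eigenvalue $\mu$ and the use of residual quantiles follow work on quantile Kaczmarz methods [14], [15]. In those works one processor sees enough data to determine $\theta^*$, whereas our main case is that no neighborhood does. The interval step adapts certified propagation [16], [3]. The lower bound is a symmetry argument in the tradition of Angluin [17].

## II. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

### A. Network Model

There are $n$ agents, communicating in synchronous rounds over a directed graph $G(\mathcal V,\mathcal E)$. Agent $i$ has incoming neighbors $\mathcal N_i$ and degree $\Delta_i=|\mathcal N_i|$. Self-loops are allowed, and in the complete graph $\mathcal N_i=\mathcal V$. The faulty agents form an unknown set $\mathcal A$. We write $\mathcal G=\mathcal V\setminus\mathcal A$ and assume $\phi=|\mathcal G|\ge2$.

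### B. Observation Model

A good agent $i$ knows its own matrix $H_i$ and observes
$$y_i(t)=H_i\theta^*+w_i(t),\qquad t=1,2,\dots$$
The tuples $w(t)=(w_i(t))_{i\in\mathcal G}$ are i.i.d. over time, with mean zero and finite second moments. Different agents' noises may be dependent. Let $C_0=\max_{i\in\mathcal G}\|H_i\|>0$.

### C. Fault Model

Every good agent has at most $b$ faulty neighbors, where $b\ge1$ is known. This includes the model $|\mathcal A|\le b$ of [1]. The set $\mathcal A$ may depend on the graph and the matrices, and is fixed before the noise is drawn. Faulty agents know the entire system and may send different messages to different recipients. Missing messages are replaced by zeros.

We assume $\Delta=\min_{i\in\mathcal G}\Delta_i>b$ and put $\varepsilon=b/\Delta$.

### D. Empirical Local Functions

Let $\bar y_i(t)$ and $\bar w_i(t)$ be averages over times $1,\dots,t$. As in [1], agent $i$ uses its empirical least-squares loss $f_{i,t}$, with gradient
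$$\nabla f_{i,t}(x)=H_i^\top\big(H_ix-\bar y_i(t)\big).$$

## III. Byzantine-Resilient State Estimation

A local gradient is typically much longer than the network average of the gradients. A faulty vector of ordinary length can therefore cancel many good ones. However, good gradients point in many different directions, and we exploit this through their second-moment matrix.

### A. Algorithm

Given $z_1,\dots,z_m\in\mathbb R^d$ and $\alpha\in[0,1)$, consider the semidefinite program [11]
$$\min_\beta\Big\|\sum_j\beta_jz_jz_j^\top\Big\|\quad\text{subject to}\quad\sum_j\beta_j=1,\quad 0\le\beta_j\le\frac1{(1-\alpha)m}.\tag{1}$$
Let $F_\alpha(z)=\sum_j\beta_jz_j$, where $\beta$ is any feasible point whose value is at most twice the optimum. Such a point can be found in polynomial time.

> **Algorithm 1** (for a good agent $i$).
>
> **Input:** $b$, a trimming level $\gamma\in(0,1/4]$, a step size $\eta>0$, and an arbitrary $x_i(0)$.
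>
> For $t=1,2,\dots$:
>
> 1. *Local gradient.* Compute $g_i=\nabla f_{i,t}(x_i(t-1))$.
> 2. *Information exchange.* Send $(x_i(t-1),g_i)$ to the outgoing neighbors. Receive $(x_{ji},g_{ji})$ from each $j\in\mathcal N_i$.
> 3. *Robust aggregation.* Set
> $$x_i(t)=x_i(t-1)+\tfrac12F_{b/\Delta_i}\big((x_{ji}-x_i(t-1))_{j\in\mathcal N_i}\big)-\eta F_\gamma\big((g_{ji})_{j\in\mathcal N_i}\big).$$

Estimates are trimmed lightly, to limit the drift of their average. Gradients are trimmed more heavily, so that a few large good gradients cannot conceal faulty ones.

For $i,j\in\mathcal G$, let $P_{ij}=1/|\mathcal N_i\cap\mathcal G|$ if $j\in\mathcal N_i$. All other $P_{ij}$ are zero. Define
$$K=\max_{i\in\mathcal G}\Big\|\sum_{j\in\mathcal G}P_{ij}H_j^\top H_j\Big\|.$$
This quantity is small when the members of each neighborhood measure different directions.

**Lemma 1.** *Suppose $2\varepsilon\le\gamma\le1/4$. Let $i\in\mathcal G$ and $z=(z_j)_{j\in\mathcal N_i}$.*

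*(a) We have $\|F_{b/\Delta_i}(z)-\sum_jP_{ij}z_j\|\le3\sqrt\varepsilon\,(\sum_jP_{ij}\|z_j\|^2)^{1/2}$.*

*(b) Suppose $z_j=H_j^\top u_j$ for good $j$, and let $R_i^2=\sum_jP_{ij}\|u_j\|^2$. Then $F_\gamma(z)=\sum_{j\in\mathcal G}\beta_{ij}z_j+\zeta_i$, where*
$$0\le\beta_{ij}\le\frac{P_{ij}}{1-\gamma},\qquad\sum_{j\in\mathcal G}\beta_{ij}\ge1-\frac{\varepsilon}{1-\gamma},\qquad\|\zeta_i\|\le\frac83\sqrt{\frac{\varepsilon K}{\gamma}}\,R_i.$$
*Moreover, $\|F_\gamma(z)\|\le4\sqrt K R_i$.*

## IV. Finite-time Guarantee for Complete Networks

For a probability vector $\pi$ on $\mathcal G$, write $\|f\|_\pi^2=\sum_i\pi_i\|f_i\|^2$ and define
$$L=\Big\|\sum_j\pi_jH_j^\top H_j\Big\|,\qquad\mu=\min_{\substack{0\le a_j\le\pi_j\\ \sum_ja_j\ge1-2\gamma}}\lambda_{\min}\Big(\sum_ja_jH_j^\top H_j\Big).\tag{2}$$
Thus $\mu$ measures the observability of the whole network after a fraction $2\gamma$ of it is discarded.

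Let $\sigma^2=\mathbb E\|w(1)\|_\pi^2$ and fix $p\in(0,1)$. Put $\Gamma=\sigma/\sqrt p$. If $\|w_j(t)\|\le C$ almost surely for all good $j$, as in [1], one may take $\Gamma=C\sqrt{2\log(2/p)}$ instead.

**Lemma 2.** *Let $S_t^*=\max_{s\le t}\|\sum_{l\le s}w(l)\|_\pi$. Then $S_t^*/t\to0$ almost surely. For each $t$, $S_t^*\le\Gamma\sqrt t$ with probability at least $1-p$.*

In the rest of this section the graph is complete and $\pi$ is uniform.

**Assumption 1.** $\ b/n\le\gamma\,(\mu/(200L))^2$.

**Theorem 1.** *Suppose Assumption 1 holds and $\eta\le\mu/(256C_0L^{3/2})$. Then $E_\infty(t)=\max_{i\in\mathcal G}\|x_i(t)-\theta^*\|$ tends to zero almost surely. For each $t\ge1$, with probability at least $1-p$,*
$$E_\infty(t)\le\frac{24\sqrt L\,\Gamma}{\mu\sqrt t}+36e^{-\eta\mu t/4}\Big(E_\infty(0)+\frac{2\Gamma\sqrt{Lt}}\mu\Big).$$

The bound of [1, Theorem 1] sums the noise levels of all good agents. The bound above has no such growth with $\phi$.

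**Remark 1.** Let $\rho_{jk}=\|(I-H_j^\top H_j)e_k\|_1$, and call $j$ an *anchor* for coordinate $k$ if $\rho_{jk}<1$. Assumption 1 of [1] is $\sum_{j\in\mathcal G}\rho_{jk}<\phi-b$ for all $k$, which forces $b+1$ good anchors for each coordinate. Assumption 2 of [1] requires that many inside a single set $\mathcal N_i\cup\{i\}$.

The principal submatrix of $H_j^\top H_j$ on the coordinates anchored by $j$ differs from $I$ by less than one in the induced $\ell_1$ norm, so it is invertible. An agent of rank $r$ therefore anchors at most $r$ coordinates. Both theorems of [1] consequently need a neighborhood of at least $(b+1)d/r$ agents.

## V. Finite-time Guarantees for Incomplete Networks

### A. General Observation Matrices

Suppose the subgraph on $\mathcal G$ is strongly connected. From now on, $\pi$ is the stationary distribution of $P$, and $L,\mu,\Gamma$ are defined with this $\pi$. Since $\pi P=\pi$,
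$$\mu\le L\le K\le C_0^2.\tag{3}$$
Let $W=(I+P)/2$ and define the mixing parameter
$$\tau=\sum_{k\ge0}\ \sup\Big\{\|W^kf\|_\pi:\ \sum_i\pi_if_i=0,\ \|f\|_\pi\le1\Big\}\in[1,\infty).$$
Its value is the same for scalar and vector-valued $f$.

**Assumption 2.** The subgraph on $\mathcal G$ is strongly connected, and
$$\frac b\Delta\le\frac{\gamma}{10^4}\cdot\frac{\mu^2}{\tau^2KL}.$$

In the complete graph, $\tau=2$ and $K=L$, so this reduces to Assumption 1. We take a step size
$$0<\eta\le\frac{\mu}{128\,\tau C_0L\sqrt K}.\tag{4}$$
Under Assumption 2, the choice $\eta=\sqrt\varepsilon/C_0^2$ always satisfies (4). The agents therefore need not know $\mu,L,K$ or $\tau$.

Let $E(t)=(\sum_i\pi_i\|x_i(t)-\theta^*\|^2)^{1/2}$ and $q=1-\eta\mu/2$.

**Lemma 3.** *Suppose Assumption 2 and (4) hold. If $\|\bar w(s)\|_\pi\le\nu$ for $t_0<s\le t$, then*
$$E(t)\le3\tau\Big(q^{t-t_0}E(t_0)+\frac{2\sqrt L\,\nu}\mu\Big).$$
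*In the complete graph, the same holds with $E_\infty$ in place of $E$.*

**Theorem 2.** *Suppose Assumption 2 and (4) hold. Then $\max_{i\in\mathcal G}\|x_i(t)-\theta^*\|\to0$ almost surely. For each $t\ge1$, with probability at least $1-p$,*
$$E(t)\le\frac{12\tau\sqrt L\,\Gamma}{\mu\sqrt t}+9\tau^2e^{-\eta\mu t/4}\Big(E(0)+\frac{2\Gamma\sqrt{Lt}}\mu\Big).$$

The error of an individual agent is at most $E(t)/\sqrt{\pi_i}$.

**Remark 2.** At constant confidence, the leading term is optimal for our noise model up to a factor $O(\tau L/\mu)$. Let $v$ be a unit top eigenvector of $\sum_j\pi_jH_j^\top H_j$, and take $w_j(t)=\zeta(t)H_jv$ with $\zeta(t)\sim N(0,\sigma^2/L)$. All observations are then functions of $\theta^*+\zeta(t)v$. Even a centralized estimator without faults has worst-case error of order $\sigma/\sqrt{Lt}$.

**Corollary 1.** *Fix $\gamma=10^{-3}$. There are absolute constants $c_1,C_1>0$ with the following property. Let $G$ be undirected and $\Delta$-regular, with second adjacency eigenvalue at most $(1-\lambda)\Delta$, where $0<\lambda\le1$. Let the $H_j\in\mathbb R^{r\times d}$ have independent $N(0,1/d)$ entries. Suppose*
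$$nr\ge32d,\qquad\Delta\ge C_1\Big(\frac b{\lambda^2}+\frac1\lambda\sqrt{\frac{bd}r}\Big).$$
*With probability at least $1-ne^{-(d+r\Delta)/2}-2e^{-nr/16}$, Assumption 2 holds simultaneously for all admissible fault sets, and*
$$\tau\le\frac4\lambda,\qquad c_1\frac rd\le\mu\le L\le36\frac rd,\qquad K\le12\Big(\frac1\Delta+\frac rd\Big).\tag{5}$$

For example, with scalar measurements and constant $b$ and $\lambda$, a degree of order $\sqrt d$ suffices. The leading error term is then $O(\Gamma\sqrt{d/t})$.

### B. Observation Matrices with Anchors

Assumption 2 is not implied by the assumptions of [1], which allow slowly mixing graphs. We cover those instances with an interval step that runs alongside Algorithm 1 and needs no further parameters.

Write $I-H_i^\top H_i=B_i^+-B_i^-$ for the entrywise positive and negative parts. For $T=1,2,4,\dots$, epoch $T$ occupies iterations $T+1,\dots,2T$. Agent $i$ starts it with $\ell_i=-T\mathbf 1$, $h_i=T\mathbf 1$ and $c_i=H_i^\top\bar y_i(T)$. In each iteration the agents exchange $(\ell_i,h_i)$ and update all coordinates simultaneously:

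- $\ell_i^k$ becomes the largest of its old value, the $(b+1)$-th largest received $\ell^k$, and, if $i$ anchors $k$, the number $(c_i+B_i^+\ell_i-B_i^-h_i)^k$.
- $h_i^k$ becomes the smallest of its old value, the $(b+1)$-th smallest received $h^k$, and, if $i$ anchors $k$, the number $(c_i+B_i^+h_i-B_i^-\ell_i)^k$.

At time $t\ge2$, the agent reports
$$\hat x_i^k(t)=\operatorname{median}\{\ell_i^k,\ x_i^k(t),\ h_i^k\},$$
using the endpoints of the last completed epoch. That epoch has $t/4<T\le t/2$.

**Assumption 3.** For each $k$, the following process reaches all of $\mathcal G$. Start from the good anchors for $k$, and repeatedly add a good agent with at least $b+1$ neighbors in the current set.

Define
$$\rho_0=\max\rho_{jk},\qquad J_T=\max\frac{|(H_j^\top\bar w_j(T))^k|}{1-\rho_{jk}}.$$
Both maxima range over pairs in which $j$ is a good anchor for $k$. They are zero if there is no such pair.

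**Theorem 3.** *Let $t\ge\max\{2,4\|\theta^*\|_\infty\}$, and let $T$ be the last completed epoch.*

*(a) For every good $i$ and every $k$, $\ |\hat x_i^k(t)-\theta^{*k}|\le\max\{|x_i^k(t)-\theta^{*k}|,\,J_T\}$.*

*(b) Under Assumption 3, $\ \max_{i\in\mathcal G}\|\hat x_i(t)-\theta^*\|_\infty\le J_T+2T\rho_0^{\lfloor T/\phi\rfloor}$.*

*(c) The hypotheses of either Theorem 1 or Theorem 3 of [1] imply Assumption 3.*

By the strong law, $J_T\to0$ almost surely. Hence $\hat x_i(t)$ converges almost surely, and at rate $t^{-1/2}$ in probability, whenever Assumption 2 (with (4)) or Assumption 3 holds.

For noise bounded by $C$, Lemma 2 applied to each agent gives, with probability at least $1-p$,
$$J_T\le\frac{C_0C}{1-\rho_0}\sqrt{\frac{8\log(2\phi/p)}t}.$$
The corresponding term in [1, Theorem 3] carries a factor of order $\xi\phi^2(2(\phi-b))^{\xi\phi}/(1-\rho_0)$, where $\xi$ is the number of reduced graphs.

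## VI. A Matching Lower Bound

The *view* of an agent consists of its matrix, its measurements so far, and the unordered collection of message histories received from its neighbors.

**Definition 1.** A *symmetric local algorithm* is a deterministic rule, common to all agents, that maps a view to an estimate and an outgoing message. A message is any finite list of scalars and vectors in $\mathbb R^d$. For every signed permutation matrix $U$, replacing $H_i$ by $H_iU^\top$ and each received vector $z$ by $Uz$ must multiply each output vector by $U$ and leave the output scalars unchanged.

Memory and computation are unrestricted, and agents may send their raw measurements and the rows of their matrices. When started at zero, the algorithm of [1] belongs to this class. So do its variants based on coordinate-wise medians or norm clipping, and so does Algorithm 1 with the least-norm minimizer in (1).

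**Theorem 4.** *Let $b$ and $\Delta\ge16b$ be powers of two. Let $d$ be a multiple of $2r$ with $d\ge2r(\Delta/b)^2$, and let $\gamma=10^{-3}$. There is a noiseless instance with $\theta^*\ne0$ and $|\mathcal A|=b$ that has the following properties.*

*(a) Each good agent has $\Delta$ neighbors and a matrix with $r$ orthonormal rows. The good subgraph is strongly connected, and*
$$\tau\le6,\qquad0.4\frac rd\le\mu\le L\le1.1\frac rd,\qquad K\le\frac2\Delta+\frac{4r\Delta}{bd}.$$

*(b) Against any symmetric local algorithm, the adversary can ensure $\|x_i(t)-\theta^*\|\ge\|\theta^*\|/\sqrt2$ for all good $i$ and all $t$.*

If $\Delta\le\sqrt{bd/(2r)}$, then $K\le4/\Delta$, so the instance satisfies bounds of the form (5). On the class of instances with such bounds and constant $\lambda$, the worst-case degree requirement of symmetric local algorithms is therefore
$$\Theta\big(b+\sqrt{bd/r}\big).$$
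The term $b$ is the familiar requirement that an agent unable to identify $\theta^*$ alone have more than $2b$ neighbors [3].

If $\Delta\ge\sqrt{bd/(2r)}$, the instance has $\varepsilon K\le8r/d$. Hence the constant $\gamma/10^4$ in Assumption 2 cannot be replaced by $2000$.

**Remark 3.** Theorem 4 concerns constructed matrices, and we do not claim the lower bound for Gaussian ones. Some restriction on the algorithm is unavoidable. With authenticated forwarding, the network can simulate a complete graph [1, Section V-A], and Theorem 1 then solves the instance.

## VII. Conclusion

On well-connected networks with well-spread measurements, local Byzantine-resilient estimation needs a degree of order $b+\sqrt{bd/r}$, and symmetric local algorithms cannot do better in the worst case. The best dependence on $\tau$ and $L/\mu$ remains open. So does the gain available when messages may be forwarded over a bounded number of hops.

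## Appendix

### Proof of Lemma 1

For weights $a_j\ge0$, testing against a unit vector and applying Cauchy–Schwarz gives
$$\Big\|\sum a_jz_j\Big\|^2\le\Big(\sum a_j\Big)\Big\|\sum a_jz_jz_j^\top\Big\|,\qquad\Big\|\sum a_jH_j^\top u_j\Big\|^2\le\Big\|\sum a_jH_j^\top H_j\Big\|\sum a_j\|u_j\|^2.\tag{6}$$

**(a)** Let $s^2=\sum_jP_{ij}\|z_j\|^2$. The weight cap in (1) is $1/(\Delta_i-b)$, so the row $P_{i\cdot}$ is feasible. Its value is at most $s^2$, and the chosen $\beta$ has value at most $2s^2$.

The positive and negative parts of $\beta-P_{i\cdot}$ have equal mass, which is at most
$$\sum_{j\in\mathcal N_i}\Big(\frac1{\Delta_i-b}-P_{ij}\Big)=\frac b{\Delta_i-b}\le\frac{8\varepsilon}7.$$
They are dominated by $\beta$ and $P_{i\cdot}$, respectively. By (6), the error is at most $(\sqrt2+1)\sqrt{8\varepsilon/7}\,s\le3\sqrt\varepsilon s$.

**(b)** On good neighbors, the cap is at most $P_{ij}/(1-\gamma)\le\frac43P_{ij}$. The faulty neighbors have total weight at most $\varepsilon/(1-\gamma)\le\frac43\varepsilon$. This proves the claims about the weights.

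By Markov's inequality, at most $\gamma\Delta_i/2$ good neighbors have $\|u_j\|^2>2R_i^2/\gamma$. At least $(1-\varepsilon-\gamma/2)\Delta_i\ge(1-\gamma)\Delta_i$ good neighbors remain, so the uniform weights on them are feasible. Since $z_jz_j^\top\preceq\|u_j\|^2H_j^\top H_j$, their value is at most $8KR_i^2/(3\gamma)$.

The chosen weights thus have value at most $16KR_i^2/(3\gamma)$. The first inequality in (6) bounds the faulty contribution by
$$\|\zeta_i\|^2\le\frac{4\varepsilon}3\cdot\frac{16KR_i^2}{3\gamma}.$$
The second bounds the good contribution by $\frac43\sqrt KR_i$. Since $\varepsilon/\gamma\le1/2$, the two contributions total at most $4\sqrt KR_i$. ∎

### Proof of Lemma 2

The first claim follows from the strong law of large numbers. The partial sums form a martingale in the Hilbert norm $\|\cdot\|_\pi$, so Doob's inequality gives $\mathbb P(S_t^*\ge x)\le\sigma^2t/x^2$. For Hilbert-space martingales with increments bounded by $C$, Pinelis [18, Theorem 3.5] gives $\mathbb P(S_t^*\ge x)\le2e^{-x^2/(2C^2t)}$. ∎

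### Proof of Lemma 3

Put $c=\mu/(16\tau\sqrt{KL})$. Assumption 2, (3), (4) and $\gamma\le1/4$ imply $2\varepsilon\le\gamma$ and
$$3\sqrt\varepsilon\le0.24c,\qquad3\tau\sqrt\varepsilon\le0.015,\qquad\frac83\sqrt{\frac{\varepsilon K}\gamma}\le\frac{0.03\mu}{\sqrt L},\tag{7}$$
$$\eta\mu\le\eta L\le\frac1{128\tau},\qquad2\eta C_0\sqrt L\le\frac c4,\qquad4\tau\eta\sqrt K\le\frac1{32C_0}.\tag{8}$$

**One iteration.** Unprimed quantities refer to time $s-1$, and primed ones to time $s$. Write $x_i-\theta^*=v+\delta_i$ with $\sum_i\pi_i\delta_i=0$. Set
$$D=\|\delta\|_\pi,\qquad Y=\sum_{k\ge0}\|W^k\delta\|_\pi.$$
Then $D\le Y\le\tau D$ and $E^2=\|v\|^2+D^2$.

Let $\hat g_i$ be the filtered gradient. By Lemma 1(a),
$$x_i'-\theta^*=v+(W\delta)_i+\omega_i-\eta\hat g_i,\qquad\|\omega_i\|\le\tfrac32\sqrt\varepsilon\Big(\sum_jP_{ij}\|x_j-x_i\|^2\Big)^{1/2}.\tag{9}$$
Stationarity of $\pi$ and the triangle inequality give $\|\omega\|_\pi\le3\sqrt\varepsilon D$.

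The good gradients are $H_j^\top u_j$, with $u_j=H_jv+H_j\delta_j-\bar w_j(s)$. By stationarity, the numbers $R_i$ of Lemma 1(b) satisfy
$$R:=\Big(\sum_i\pi_iR_i^2\Big)^{1/2}=\|u\|_\pi\le\sqrt L\|v\|+C_0D+\nu.\tag{10}$$

**The average error.** Let $a_j=\sum_i\pi_i\beta_{ij}$ and $A=\sum_ja_jH_j^\top H_j$. Lemma 1(b) gives $(1-\gamma)a_j\le\pi_j$ and $(1-\gamma)\sum_ja_j\ge1-2\gamma$. By (2), whatever weights the adversary induces,
$$\mu I\preceq A\preceq\tfrac43LI.$$
Averaging (9) gives
$$v'=(I-\eta A)v-\eta\sum_ja_jH_j^\top\big(H_j\delta_j-\bar w_j(s)\big)+\sum_i\pi_i(\omega_i-\eta\zeta_i).$$
By (8), $\|I-\eta A\|\le1-\eta\mu$. Together with (6) and (7), this yields
$$\|v'\|\le(1-\eta\mu)\|v\|+\tfrac43\eta\sqrt L(C_0D+\nu)+\frac{0.03\eta\mu}{\sqrt L}R+0.24cD.\tag{11}$$

**The disagreement.** The vector $\delta'$ is $W\delta$ plus the centered version of $\omega-\eta\hat g$. Centering does not increase $\|\cdot\|_\pi$, and $\sum_k\|W^{k+1}\delta\|_\pi=Y-D$. Hence
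$$Y'\le Y-D+\tau\big(3\sqrt\varepsilon D+4\eta\sqrt KR\big)\le Y-0.985D+4\tau\eta\sqrt KR.\tag{12}$$

**Contraction.** Let $V=\|v\|+cY$, and note that $4c\tau\sqrt K=\mu/(4\sqrt L)$. Combining (10)–(12) and using $\mu\le L$,
$$V'\le(1-0.72\eta\mu)\|v\|+cY-0.745cD+2\eta\sqrt L(C_0D+\nu).$$
By (8), the terms in $D$ total at most $-0.49cD\le-0.49cY/\tau\le-\eta\mu cY/2$. Therefore $V'\le qV+2\eta\sqrt L\nu$.

Define
$$Z_s=2q^{s-t_0}E(t_0)+4\sqrt L\nu/\mu.$$
Then $Z_s=qZ_{s-1}+2\eta\sqrt L\nu$ and $V(t_0)\le Z_{t_0}$. Thus $\|v(s)\|\le V(s)\le Z_s$ for $t_0\le s\le t$.

By (3), $\nu/C_0\le Z_{s-1}/4$. Substituting (8) and (10) into (12) gives
$$Y'\le Y-0.985D+\frac{\|v\|+D+\nu/C_0}{32}\le\Big(1-\frac{0.95}\tau\Big)Y+0.04Z_{s-1}.$$
Initially $Y(t_0)\le\tau Z_{t_0}/2$. If $Y\le\tau Z_{s-1}/2$, then
$$Y'\le(\tau/2-0.435)Z_{s-1}\le\tau qZ_{s-1}/2\le\tau Z_s/2.$$
By induction, $E(s)\le(1+\tau/2)Z_s\le3\tau Z_s/2$, which is the first claim.

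**Complete graphs.** Here $\tau=2$. Define $Z_s$ with $E_\infty(t_0)$ in place of $E(t_0)$, so that $E(s)\le2Z_s$ still holds. In (9),
$$v+(W\delta)_i=\tfrac12(x_i-\theta^*)+\tfrac12v,\qquad\|\omega_i\|\le0.004(E_\infty+E),\qquad\eta\|\hat g_i\|\le\frac{E+\nu/C_0}{64}.$$
The last bound uses $R_i=R\le C_0E+\nu$. Hence
$$E_\infty'\le0.504E_\infty+0.52E+Z_{s-1}/256.$$
If $E_\infty\le3Z_{s-1}$, then $E_\infty'\le2.6Z_{s-1}\le3Z_s$. Induction proves the second claim. ∎

### Proof of Theorems 1 and 2

Let $t_0=\lfloor t/2\rfloor$. Apply Lemma 3 on $(0,t_0]$ with $\nu=S_t^*$, and on $(t_0,t]$ with $\nu=2S_t^*/t$. For every noise realization and every adversary,
$$E(t)\le\frac{12\tau\sqrt L\,S_t^*}{\mu t}+9\tau^2q^{t/2}\Big(E(0)+\frac{2\sqrt L\,S_t^*}\mu\Big).$$
Since $q^{t/2}\le e^{-\eta\mu t/4}$ and all $\pi_i$ are positive, Lemma 2 gives Theorem 2. The same argument with $E_\infty$, $\tau=2$ and $K=L$ gives Theorem 1. ∎

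### Proof of Corollary 1

**The graph.** Taking $C_1\ge2$ ensures $\varepsilon\le\lambda/2$. Let $m_j=|\mathcal N_j\cap\mathcal G|\ge(1-\varepsilon)\Delta$. If $f$ is supported on $\mathcal G$ and $\sum_jf_j=0$, its adjacency quadratic form is at most
$$(1-\lambda)\Delta\sum_jf_j^2\le(1-\lambda/2)\sum_jm_jf_j^2.$$
By the Courant–Fischer theorem, the second eigenvalue of the reversible matrix $P$ is at most $1-\lambda/2$. The good subgraph is therefore connected, and $\tau\le\sum_k(1-\lambda/4)^k=4/\lambda$.

The number of edges between $\mathcal G$ and $\mathcal A$ is at most $b\phi$. By the spectral gap, it is at least $\lambda\Delta\phi|\mathcal A|/n$. Thus $|\mathcal A|\le n/2$ and $\pi_j=m_j/\sum_{l\in\mathcal G}m_l\le4/n$.

**Bounds on $K$ and $L$.** An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+x$ with probability at least $1-e^{-x^2/2}$ [19, Section 5.3.1].

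Apply this to the stacked matrices $\sqrt dH_j$ of each neighborhood, with $x=\sqrt{d+r\Delta}$. Except with probability $ne^{-(d+r\Delta)/2}$,
$$K\le\frac2\Delta(1+\sqrt2)^2\,\frac{d+r\Delta}d\le12\Big(\frac1\Delta+\frac rd\Big).$$
Except with probability $e^{-nr/2}$, the stack of all $n$ matrices $\sqrt dH_j$ has norm at most $3\sqrt{nr}$. This gives $L\le36r/d$.

**Bound on $\mu$.** For a set $S$ of $\lceil n/16\rceil$ agents, let $X_S$ be the stack of $\sqrt dH_j$, $j\in S$. It has $N=r|S|$ rows, where $nr\le16N$ and $d\le N/2$. On the preceding event, $\|X_S\|\le12\sqrt N$.

For a unit vector $v$ and $a\in(0,1)$, the chi-square Chernoff bound gives $\mathbb P(\|X_Sv\|\le a\sqrt N)\le(a\sqrt e)^N$. Take an $(a/24)$-net of the sphere with at most $(49/a)^d$ points. A union bound over the net and all $S$ has total probability at most
$$2^n(49/a)^d(a\sqrt e)^N\le\big(7\cdot2^{16}\sqrt{ea}\big)^N\le e^{-N}$$
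for a sufficiently small absolute constant $a$. Outside these events, $\|X_Sv\|\ge a\sqrt N/2$ for every $S$ and every unit $v$.

Consequently, for each unit $v$, fewer than $n/16$ agents have $\|H_jv\|^2<a^2r/(4d)$. The good ones among them have $\pi$-mass at most $1/4$. The weights in (2) have mass at least $1/2$, so $\mu\ge a^2r/(16d)$.

None of these events depends on $\mathcal A$, which proves (5). By (5), Assumption 2 holds whenever $b/\Delta+bd/(r\Delta^2)$ is at most a small absolute constant times $\lambda^2$. A large enough $C_1$ ensures this. ∎

### Proof of Theorem 3

Call $\theta^{*k}-\ell_i^k$ and $h_i^k-\theta^{*k}$, for good $i$, the *gaps*. Since $T\ge\|\theta^*\|_\infty$, they start in $[0,2T]$. They never increase during the epoch.

We have $\theta^*=c_i+(B_i^+-B_i^-)\theta^*-H_i^\top\bar w_i(T)$. An anchor's candidate for $\ell_i^k$ therefore has gap
$$\Big(B_i^+(\theta^*-\ell_i)+B_i^-(h_i-\theta^*)-H_i^\top\bar w_i(T)\Big)^k.$$
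This is a nonnegative combination of old gaps with total weight $\rho_{ik}$, plus a term of magnitude at most $(1-\rho_{ik})J_T$. The same is true of the candidate for $h_i^k$.

**(a)** Suppose all gaps are at least $-J_T$. Then so are the gaps of the anchors' candidates. The $(b+1)$-th largest received lower endpoint is at most some good agent's lower endpoint, and the symmetric statement holds for upper endpoints. By induction, all gaps remain at least $-J_T$. The reported median lies between $\min\{h_i^k,x_i^k\}$ and $\max\{\ell_i^k,x_i^k\}$, which proves (a).

**(b)** Suppose all gaps are at most $J_T+a$, where $a\ge0$. After one iteration, both $k$-gaps of every good anchor for $k$ are at most $J_T+\rho_0a$. An agent with $b+1$ good neighbors satisfying this bound satisfies it one iteration later. By Assumption 3, all gaps satisfy it after $\phi$ iterations.

The final gaps therefore lie in $[-J_T,\ J_T+2T\rho_0^{\lfloor T/\phi\rfloor}]$. The median lies between the two endpoints, which proves (b).

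**(c)** In the complete case, Remark 1 gives $b+1$ good anchors for each coordinate, and this suffices.

Theorem 3 of [1] concerns the reduced graphs, obtained by deleting $\mathcal A$ and up to $b$ further incoming edges at each good agent. It assumes that each has a unique source component. It also assumes that this component contains an agent $i$ such that $\mathcal N_i\cup\{i\}$ holds $b+1$ good anchors for every coordinate.

Suppose the process of Assumption 3 stops at $S\ne\mathcal G$ for some $k$. Every agent of $\mathcal G\setminus S$ has at most $b$ neighbors in $S$. Deleting those edges gives a reduced graph whose source component lies in $\mathcal G\setminus S$. Its distinguished agent $i$ is not an anchor for $k$, so it has $b+1$ neighbors in $S$. This is a contradiction. ∎

### Proof of Theorem 4

Put $M=\Delta/b$, $m=\Delta-b\ge15$, $d_0=d/(2r)$ and $d_1=(M-1)^2\le d_0$.

**Step 1: Sign vectors.** Let $X=\mathbb Z_2^{\log_2\Delta}$, and let $B$ be a subgroup of order $b$. Label each coordinate $k\le d_0$ with a nontrivial character $\chi_k:X\to\{\pm1\}$, as follows.

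- Each of the $M-1$ nontrivial characters that equal one on $B$ labels $M-1$ of the first $d_1$ coordinates.
- The remaining coordinates are divided as evenly as possible among all $\Delta-1$ nontrivial characters.

No label is used more than $M+d_0/(\Delta-1)$ times. Let $S_a=\operatorname{diag}(\chi_k(a))_k$, and let $\vartheta$ be the indicator vector of the first $d_1$ coordinates. Orthogonality of the characters of $X/B$ gives
$$\langle S_a\mathbf 1,\vartheta\rangle=-(M-1)=-\sqrt{d_1}\qquad(a\notin B).\tag{13}$$

Let $Q$ permute the first $d_1$ coordinates uniformly at random and give independent uniform signs to the others. Note that $Q\vartheta=\vartheta$. Fix $a\notin B$ and put $\psi=QS_a\mathbf 1$. Its first $d_1$ entries are exchangeable signs whose sum has square $d_1$, so they are uncorrelated in the sense that $\mathbb E\psi_k\psi_l=0$ for $k\ne l$. Hence $\mathbb E\psi\psi^\top=I$.

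We also need
$$\mathbb E\langle\psi,v\rangle^4\le52\|v\|^4.\tag{14}$$
Split $v$ orthogonally as $v_1+v_2+v_3$. Here $v_1$ is a multiple of $\vartheta$, $v_2$ is supported on the first $d_1$ coordinates and sums to zero, and $v_3$ is supported on the rest. Then $|\langle\psi,v_1\rangle|=\|v_1\|$ and $\mathbb E\langle\psi,v_3\rangle^4\le3\|v_3\|^4$.

The variable $\langle\psi,v_2\rangle$ is twice the sum of $s\le d_1/2$ of the first $d_1$ entries of $v_2$, sampled without replacement. Sampling with replacement can only increase the expectation of a convex function of the sum [20, Theorem 4]. Therefore
$$\mathbb E\langle\psi,v_2\rangle^4\le16\Big(\frac s{d_1}+\frac{3s^2}{d_1^2}\Big)\|v_2\|^4\le20\|v_2\|^4.$$
The Minkowski and Cauchy–Schwarz inequalities give (14), since $(1+\sqrt3+\sqrt{20})^2<52$.

Take $N=200d_0^4$ independent copies $Q_1,\dots,Q_N$. For $l=2,4$, let $T_l$ be the average of $(Q_gS_a\mathbf 1)^{\otimes l}$ over $g\le N$ and $a\notin B$. Independence over $g$ gives $\mathbb E\|T_l-\mathbb ET_l\|_F^2\le d_0^l/N\le1/200$. We can therefore fix the $Q_g$ so that both deviations are at most $0.1$. Then
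$$0.9I\preceq T_2\preceq1.1I,\qquad\langle T_4,v^{\otimes4}\rangle\le53\|v\|^4.\tag{15}$$

**Step 2: The instance.** Let $\iota_0,\iota_1$ embed $\mathbb R^{d_0}$ as the two halves of $\mathbb R^{2d_0}$. The good agents are the triples $(c,g,a)$ with $c\in\{0,1\}$, $g\le N$ and $a\in X\setminus B$. Set
$$H_{c,g,a}=d_0^{-1/2}(\iota_cQ_gS_a\mathbf 1)^\top\otimes I_r,\qquad\theta^*=(\iota_0\vartheta+\iota_1\vartheta)\otimes\mathbf 1_r.$$
By (13), every good agent observes the same value $y$.

Call the $m$ agents sharing $(c,g)$ a *group*. Place an $m$-regular bipartite multigraph on the groups, with sides $c=0$ and $c=1$, whose second eigenvalue is at most $2\sqrt{m-1}\le m/2$. Such multigraphs exist for every degree at least three and every even number of vertices [21].

Assign the $m$ edges at each group bijectively to its members. An agent's incoming neighbors are the $m$ members of the group at the other end of its edge, together with $b$ faulty agents. The faulty agents are the same for everyone, and we index them by $B$.

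**Step 3: Proof of (a).** Every group is heard by exactly $m$ good agents, so $P$ is doubly stochastic. Factor $P=\Phi\Psi$, where $\Psi$ averages within groups and $\Phi$ gives each agent the value of the group it hears. With uniform measures, both maps preserve means and are $L^2$ contractions. The product $\Psi\Phi$ is the random walk on the multigraph, and
$$W^kP=\Phi\Big(\frac{I+\Psi\Phi}2\Big)^k\Psi.$$
On mean-zero functions, this operator has norm at most $(3/4)^k$.

Let $\tau_k$ be the norm of $W^k$ on those functions. Then $\tau_0=1$ and $\tau_{k+1}\le\frac12\tau_k+\frac12(3/4)^k$, so $\sum_k\tau_k\le6$. In particular, the good subgraph is strongly connected, $\pi$ is uniform, and $\tau\le6$.

The $(k,l)$ entry of $\Delta^{-1}\sum_{a\in X}S_a\mathbf 1\mathbf 1^\top S_a$ is one if $\chi_k=\chi_l$ and zero otherwise. Its norm is thus the largest multiplicity of a label. Hence
$$K\le\frac\Delta m\Big(\frac M{d_0}+\frac1{\Delta-1}\Big)\le\frac{4r\Delta}{bd}+\frac2\Delta.$$

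By (15), the eigenvalues of $\sum_j\pi_jH_j^\top H_j$ lie in $[0.9r/d,\,1.1r/d]$. For a unit $v\in\mathbb R^d$, apply the fourth-moment bound in (15) to each half, and sum over the $r$ tensor components by Minkowski's inequality. This gives
$$\sum_j\pi_j\|H_jv\|^4\le\frac{53}{2d_0^2}=106\Big(\frac rd\Big)^2.$$
By Cauchy–Schwarz, deleting mass $2\gamma$ lowers $\sum_j\pi_j\|H_jv\|^2$ by at most $\sqrt{212\gamma}\,r/d<0.5r/d$. Thus $\mu\ge0.4r/d$.

**Step 4: Proof of (b).** We suppress the factor $\otimes I_r$. A matrix acts on a message by acting on its vectors and leaving its scalars unchanged.

Fix a symmetric local algorithm. We define messages $z(1),z(2),\dots$, with vectors in one half of the space, recursively. The *reference view* before round $t$ has matrix $d_0^{-1/2}(\iota_0\mathbf 1)^\top$, measurements equal to $y$, and the $\Delta$ received histories
$$\big(\iota_1S_az(1),\dots,\iota_1S_az(t-1)\big),\qquad a\in X.$$
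Each matrix $\operatorname{diag}(I,S_a)$ fixes the observation matrix and permutes these histories. It therefore fixes the view, and hence every output vector. Since each $\chi_k$ is nontrivial, the second half of every output vector is zero. In particular, the outgoing message has the form $\iota_0z(t)$, which defines $z(t)$.

In round $t$, let faulty agent $a\in B$ send $\iota_{c'}Q_{g'}S_az(t)$ to each agent that hears group $(c',g')$. We claim that good agent $(c,g,a)$ sends $\iota_cQ_gS_az(t)$ in every round.

Suppose the claim holds before round $t$, and let this agent hear group $(1-c,g')$. Its view is the image of the reference view under the signed permutation
$$U=\big[\ \iota_cQ_gS_a\quad\iota_{1-c}Q_{g'}\ \big].$$
By symmetry, its message is $U\iota_0z(t)=\iota_cQ_gS_az(t)$, which completes the induction.

Its estimate is likewise the image under $U$ of the reference estimate, so it vanishes on half $1-c$ at all times. That half of $\theta^*$ has norm $\|\theta^*\|/\sqrt2$. ∎
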